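# CAN A SHARED POLICY GRADIENT IMPROVE BEFORE ITS CREDIT CAN BE LEARNED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbiased credit assignment usually learns a critic from team outcomes and subtracts the zero-mean correction it defines. We determine how far this approach is from optimal. For a shared policy with $M$ joint actions, we construct games whose gradient noise takes $\Omega(M)$ episodes to learn, although an estimator using $O(M^{2/3})$ episodes returns the exact gradient with high probability. This estimator is unbiased in every game and is never appreciably noisier than REINFORCE. It averages two corrections, each of which would be arbitrarily harmful alone. No robust method can improve the exponent $2/3$ on any class of games. Every unbiased $N$-episode estimator with worst-case variance $O(1/N)$ is matched, in all environments simultaneously, by a correction learned from $O(N^{3/2})$ episodes. This holds for finite-horizon games with unknown dynamics. The bound depends on the horizon and the feedback length, but not on the team size, action sets, or actor dimension. For one-step games with $b$ feedback bits and noise level $\eta$, the number of episodes needed to match every such estimator is $\Theta\big(N\min\{1/\eta,\sqrt{bN},N\}\big)$.

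## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, one team outcome supplies the gradient for every agent's decisions, and the resulting estimate is noisy. The standard unbiased remedy fits a critic and subtracts a zero-mean correction built from it (Greensmith et al., 2004; Foerster et al., 2018; Kuba et al., 2021). Anonymous (2027) showed that under parameter sharing such a correction cannot be judged agent by agent, because it may destroy cancellation in the sum. Their method, PLACID, fits a critic on a prefix of the batch, tests its effect on the complete gradient of an episode, and freezes it for the remaining episodes. Its gains were modest on tabular games and inconclusive on simulators, where critics were fitted from few episodes.

A different estimator might do better with the same data. The optimizer also sums over episodes, so an episode-by-episode test may miss cancellation just as an agent-by-agent test does. We therefore ask: *Can an unbiased estimator remove gradient noise before a critic can learn that noise, and if so, how much earlier?*

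It can, and the possible saving has a sharp exponent. If learning the correction takes $m$ episodes, then order $m^{2/3}$ episodes sometimes suffice to remove the noise. For a fixed horizon and feedback length, order $m^{2/3}$ episodes are always necessary. Our contributions are:

- **Improvement before learning.** We construct a gated estimator that is unbiased and nearly harmless in every game. On a family built from parameter sharing, it needs polynomially fewer episodes than every frozen correction and every cross-fitted correction of moderate size (Theorem 1, Proposition 2).
- **A limit for all estimators.** Every unbiased estimator with bounded worst-case variance can be converted into a learned correction. The conversion uses $O(N^{3/2})$ episodes and loses an arbitrarily small additive amount in each environment (Theorem 3, Corollary 4).
- **The exact cost.** For one-step games we determine the cost of this conversion, up to constants, in the batch size, feedback length, and noise level (Theorem 5).

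## 2 Related Work

**Credit and control variates.** Baselines, trajectory-wise control variates, and doubly robust gradients all subtract a fitted zero-mean function of the episode (Greensmith et al., 2004; Cheng et al., 2020; Huang and Jiang, 2020). Recent methods continue this line (Pan et al., 2026; Zhao et al., 2026). Huang and Jiang (2020) give a Cramér–Rao bound that exact critics attain. That bound is zero in deterministic environments, so it does not measure the cost of learning. Blanchet et al. (2023) study when fitted control variates are rate-optimal on Sobolev classes. Mani et al. (2026) compute the exact variance of cross-fitting one coefficient. Their cross-fold term is nonnegative and of lower order, whereas ours cancels the entire variance.

**Efficiency and learnability.** Godambe and Joshi (1965) and Robins and Ritov (1997) limit what can be gained when outcomes are unpredictable. The closest precedent for Theorem 3 is Klaassen (1987): under regularity conditions, a locally asymptotically linear estimator exists only if its influence function can be estimated consistently. That result is asymptotic and does not compare sample sizes. We also extract an influence function, using the decompositions of Hoeffding (1948) and Hájek (1968), and we determine what this costs.

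**Sources of the techniques.** Pair statistics and deliberately noisy nuisance fits are established tools for reducing bias (Robins et al., 2008; Newey and Robins, 2018; McClean et al., 2024). Testing can be cheaper than learning (Goldreich and Ron, 2016; Kong and Valiant, 2018). Theorem 1 combines these ideas with the prefix admission of Anonymous (2027). Theorem 3 uses the entropy-pinning argument of Montanari (2008) and Raghavendra and Tan (2012) to insert synthetic episodes undetectably, in the spirit of sample amplification (Axelrod et al., 2020).

## 3 Problem Setup: Estimators and Learned Corrections

**Episodes and environments.** A team of $n$ agents acts for $T$ steps. An episode is $z=(o_0,a_1,o_1,\dots,a_T,o_T)$. Here $o_0$ is a context, $a_t$ is the joint action, and $o_t\in\mathcal O_t$ is the recorded feedback, including any reward. All sets are finite. Write $h_t=(o_0,\dots,a_t,o_t)$ and $x_t=(h_{t-1},a_t)$.

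Actions follow a known policy $\pi(a_t\mid h_{t-1})$, and $\mathcal Z$ is the set of episodes whose actions have positive probability. An environment specifies the law of $o_0$ and of each $o_t$ given $x_t$. It may depend on the whole history, as under partial observability. We identify it with its episode law $P$ and write $\mathcal P$ for the set of all such laws. We assume $|\mathcal O_t|\ge2$ for $t\ge1$ and let $b\ge\sum_{t=1}^T\log_2|\mathcal O_t|$ bound the number of *feedback bits*. Contexts and actions are not counted in $b$.

**The shared gradient.** With policy scores $S_{i,t}$, team outcome $Y$, and fixed baselines $B_t$, the raw REINFORCE gradient and its target are

$$X=\sum\nolimits_{t=1}^T\sum\nolimits_{i=1}^nS_{i,t}(Y-B_t),\qquad \mu(P)=\mathbb E_P[X]. \tag{1}$$

We scale $X$ so that $|X|\le1$ in Euclidean norm and write $\mathcal V_P=\operatorname{tr}\operatorname{Cov}_P$. The alphabets, $\pi$, and $X$ together form a *design*. Theorem 3 uses only the boundedness of $X$, so it also covers Monte Carlo integration and off-policy evaluation with bounded weights and a known logging policy.

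**Learned corrections.** A *correction* is a function

$$H(z)=\sum\nolimits_{t=1}^T\phi_t(x_t),\qquad \sum\nolimits_a\pi(a\mid h)\,\phi_t(h,a)=0\quad\text{for all }t,h. \tag{2}$$

Let $\mathcal H$ be the space of corrections. It contains baselines, teammate-centered corrections, and doubly robust corrections. Indeed, it contains every function with mean zero in all environments (Lemma 7). A *learner* maps $m$ iid episodes to some $\widehat H\in\mathcal H$. Its risk is the variance left on a fresh episode,

$$\mathcal R_P(\widehat H)=\mathbb E\big[\mathcal V_P(X-\widehat H)\big], \tag{3}$$

where the outer expectation is over the training episodes.

**Robust estimators.** An *estimator* $\widehat G$ is any function, possibly randomized, of $N$ iid episodes. Its per-episode variance is $v_P(\widehat G)=N\,\mathcal V_P(\widehat G)$. For $C\ge1$, call it *$C$-robust* if

$$\mathbb E_P[\widehat G]=\mu(P)\quad\text{and}\quad v_P(\widehat G)\le C\qquad\text{for every }P\in\mathcal P. \tag{4}$$

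The raw average is $1$-robust. Prospective and cross-fitted estimators with bounded corrections are robust for a constant determined by that bound. A correction frozen on $N$ fresh episodes gives per-episode variance $\mathcal R_P(\widehat H)$, so $v_P$ and $\mathcal R_P$ are directly comparable.

**Noise.** A *continuation model* $q$ is a family of laws $q_t(o_t\mid x_t)$, $1\le t\le T$. Let $P^{q,t}$ follow $P$ through $x_t$ and generate all later feedback from $q$. Put $P^q=\frac1T\sum_tP^{q,t}$. An environment is *$\eta$-noisy* if $P\ge\eta P^q$ pointwise for the uniform model $q$. For $T=1$, this means that the feedback is replaced by a uniform symbol with probability $\eta$. Every environment is $0$-noisy.

## 4 When Do Harmful Corrections Cancel?

A shared policy cannot distinguish agents that exchange their actions. The part of the payoff that changes sign under such an exchange therefore adds noise to the gradient without changing its mean. Checking that a payoff has this form is much cheaper than learning the payoff.

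**Tournament setting.** Consider one step with no context. An even number of agents share a one-parameter policy that is currently uniform, and there are $M$ joint actions. Let $s(a)$ be the sum of their scores, scaled so that $|s|\le1$, and put $\omega=\mathbb E[s^2]>0$. The feedback is an outcome $Y\in[-1,1]$, and $X=sY$. Let $\sigma$ exchange the actions of the two halves of the team, so that $s(\sigma a)=s(a)$. A *tournament game* has

$$Y=\tfrac12\{\beta s(a)+W(a)\},\qquad \beta\in\{-1,1\},\qquad W(\sigma a)=-W(a), \tag{5}$$

with $W(a)\in\{-1,1\}$ whenever $\sigma a\ne a$. Both $\beta$ and $W$ are unknown, and the gradient is $\beta\omega/2$. The raw variance is at most $\omega/2$, of which $W$ contributes

$$v_0=\tfrac14\mathbb E[s^2W^2]\ge\tfrac14(\omega-M^{-1/2}).$$

**Theorem 1** (Improvement before learning)**.** *Let $0<\delta\le1$ and $M\ge(30/\delta)^3$. There is an estimator $\widehat G$ using $N\le80M^{2/3}/\delta$ episodes with the following properties.*

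*(i) In every environment, $\widehat G$ is unbiased and $v_P(\widehat G)\le\mathcal V_P(X)+\delta$.*

*(ii) In every tournament game, both $\Pr(\widehat G\ne\mu(P))$ and $v_P(\widehat G)$ are at most $M^{-1/3}/\omega$.*

*In contrast, every learner using $m$ episodes has $\mathcal R_P(\widehat H)\ge(1-2m/M)v_0$ in some tournament game.*

For two agents with $\sqrt M$ actions each and scores $\pm1/2$, we have $\omega=1/2$, five outcome values, and $v_0\to1/8$. For $n$ agents sharing a balanced Bernoulli policy, $M=2^n$ and $\omega=1/n$. Taking $\delta$ to be a small multiple of $1/n$ then compares $O(n2^{2n/3})$ episodes with $\Omega(2^n)$.

**The estimator.** For each sign $\beta$, define a residual and a pair statistic:

$$e_\beta(z)=s(a)\{Y-\tfrac12\beta s(a)\},\qquad K_\beta(z,z')=\tfrac M2\,\mathbf 1\{a'=\sigma a\}\{e_\beta(z)+e_\beta(z')\}. \tag{6}$$

The prefix has two folds of $\ell_0=\lceil9M^{2/3}\rceil$ episodes. The suffix has two folds of $\ell=\lceil2/\delta\rceil\ell_0$ episodes. Call $\beta$ *consistent* if $K_\beta$ vanishes on all $\ell_0^2$ pairs across the prefix folds. If exactly one sign is consistent, output $\beta\omega/2+U_\beta$, where $U_\beta$ averages $K_\beta$ over the $\ell^2$ pairs across the suffix folds. Otherwise output the raw average of the suffix.

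When the prefix shows no violation, the suffix typically contains only a bounded number of them. Each moves the estimate by order $M/N^2$. This is below the raw error $N^{-1/2}$ once $N$ exceeds order $M^{2/3}$.

**Cancellation across episodes.** The admitted output is a cross-fitted estimator (Chernozhukov et al., 2018). On each suffix fold, form the critic

$$\widehat Q(a)=\tfrac12\beta s(a)-\tfrac M\ell\sum\nolimits_{j\in\text{fold}}\mathbf 1\{a=\sigma a_j\}\{Y_j-\tfrac12\beta s(a_j)\}, \tag{7}$$

and correct the other fold by $s\widehat Q-\mathbb E_a[s\widehat Q]$. In a tournament game, each correction alone has risk $(M-2)v_0/\ell$. For fixed $\delta$, this exceeds the raw variance by a factor of order $M^{1/3}$. Yet the average of the two corrected folds has variance zero. Appendix A verifies both identities. Critics this large are necessary.

**Proposition 2** (Moderate corrections do not suffice)**.** *Let $w_1,\dots,w_N$ be fixed weights with sum one, and let*

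$$\widehat G=\sum\nolimits_{j=1}^Nw_j\,(X-H_j)(Z_j), \tag{8}$$

*where $H_j\in\mathcal H$ is any function of the episodes other than $Z_j$. If $\mathbb E|H_j(Z_j)|^2\le\Lambda v_0$ for all $j$ in every tournament game, then some tournament game has $v_P(\widehat G)\ge(1-\sqrt{8\Lambda N/M})\,v_0$.*

Equation (8) includes sample splitting, cross-fitting, leave-one-out fitting, and PLACID's prospective recycling with a stopping time.

## 5 How Early Can Any Estimator Improve?

Other structure, or other tests, might seem to allow a larger saving. The next theorem rules this out without any assumption on the game or on how the estimator works.

**Theorem 3** (Conversion into a learned correction)**.** *Fix any design, any $C$-robust estimator $\widehat G$ on $N$ episodes, and $0<\delta\le1$.*

*(a) There is a learner using*

$$m\le6\,(87C/\delta)^{15}\,N\min\{\sqrt{TbN},\,TN\} \tag{9}$$

*episodes such that, for every $P\in\mathcal P$,*

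$$\mathcal R_P(\widehat H)\le v_P(\widehat G)+\delta. \tag{10}$$

*(b) For every $m\ge2N$, an explicit learner satisfies $\mathcal R_P(\widehat H)\le v_P(\widehat G)+2CTN/(\eta m)$ for every $\eta>0$ and every $\eta$-noisy $P$.*

One learner works for all environments, and the coefficient of $v_P(\widehat G)$ is one. We have not optimized the dependence on $C$ and $\delta$.

The influence function of an unbiased estimator is always a corrected gradient. To read off the correction, we must evaluate the estimator on feedback that the environment may never produce. In a noisy environment all feedback occurs naturally, which gives (b). Without noise, a gate like that of Section 4 can detect the probe and change its behavior. For (a), we show that a model learned from order $JN$ episodes can forge order $J/b$ episodes per batch without detection. A forged fraction $\varepsilon$ reveals the correction after order $T/\varepsilon$ batches. Balancing $J\approx\varepsilon Nb\approx T/\varepsilon$ gives $J\approx\sqrt{TbN}$.

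For a class $\mathcal F\subseteq\mathcal P$, let $m_{\mathcal F}(v)$ be the least $m\ge1$ for which a learner has risk at most $v$ throughout $\mathcal F$. Let $N_{\mathcal F}(v)$ be the least $N$ for which a $C$-robust estimator has $v_P\le v$ throughout $\mathcal F$.

**Corollary 4** (A two-thirds law)**.** *Let $C\ge2(2T+1)^2$ and $v,\delta\in(0,1]$. There is $c>0$, depending only on $C$ and $\delta$, such that every class $\mathcal F$ satisfies*

$$N_{\mathcal F}(v)\ge c\,(Tb)^{-1/3}\,m_{\mathcal F}(v+\delta)^{2/3},\qquad N_{\mathcal F}(v+\delta)\le3\,m_{\mathcal F}(v)/\delta.$$

Thus every lower bound for learning credit gives a lower bound for all robust gradient estimators. The two-agent case of Theorem 1 attains the exponent $2/3$.

**Both parts of robustness are needed.** Without the variance bound in Equation (4), the two-episode estimator $\beta\omega/2+K_\beta(Z_1,Z_2)$ is unbiased everywhere and exact in all tournament games with sign $\beta$. Without unbiasedness, one can use Hodges' device of replacing the raw average by $\beta\omega/2$ whenever they differ by at most $t/\sqrt N$. Its mean-squared error is at most $(1+t)^2/N$ everywhere. For large $t$, it is an arbitrarily small multiple of $1/N$ on those games, whatever $M$ is.

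## 6 The Exact Cost of Learning Credit

Fix $C$ and $\delta$. Let $m^\star(N,b,\eta)$ be the least $m$ with the following property. For every one-step design with at most $b$ feedback bits and every $C$-robust estimator on $N$ episodes, some $m$-episode learner satisfies Equation (10) in all $\eta$-noisy environments.

**Theorem 5** (Sharp conversion cost)**.** *Let $C\ge250$ and $0<\delta\le1/10$. There are absolute constants $N_0,\eta_0>0$ such that, for all $N\ge N_0$, $b\ge1$, and $0\le\eta\le\eta_0$,*

$$m^\star(N,b,\eta)=\Theta\Big(N\min\big\{1/\eta,\ \sqrt{bN},\ N\big\}\Big). \tag{11}$$

*The implied constants depend only on $C$ and $\delta$, and $1/0=\infty$.*

At a fixed positive noise level, fitting and freezing a correction loses only a constant factor in episodes. With deterministic win-or-lose outcomes, it can require $N^{3/2}$. Richer feedback widens the gap, because it offers more relations to check, until the cost saturates at $N^2$.

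## 7 Conclusion

Corrections that harm every episode separately can cancel across a batch. Behind a suitable gate, they remove noise polynomially earlier than a critic can learn it. The saving is limited to the exponent $2/3$ for bounded feedback and to $1/2$ for arbitrary feedback, and both limits are attained.

Three restrictions remain. The learner in Theorem 3(a) comes from a minimax argument and need not be computationally efficient. Sharpness is proved for one step, so the best dependence on $T$ is open. Finally, robustness is required over all history-dependent environments, which excludes estimators that are unbiased only under a Markov assumption.

## APPENDIX ROADMAP

Appendix A proves the separation for tournament games. Appendix B extracts a correction from an arbitrary estimator and proves Theorem 3(b). Appendix C removes the noise assumption and proves Theorem 3(a) and Corollary 4. Appendix D proves Theorem 5.

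## A THE SEPARATION FOR TOURNAMENT GAMES

**Purpose and proof idea.** The variance of a sparse pair statistic is at most proportional to its probability of being nonzero. Its chance of passing the gate is at most inversely proportional to the same probability. The product is therefore bounded uniformly over environments.

We use the following consequence of Chebyshev's inequality. If a nonnegative variable $A$ has mean $w$ and variance at most $\lambda w$, then for $t\ge0$,

$$w\Pr(A\le t)\le\max\{2t,4\lambda\}. \tag{12}$$

This is immediate if $w\le2t$. Otherwise $\Pr(A\le t)\le\lambda w/(w/2)^2$.

**Lemma 6** (Gated pair statistics)**.** *Let $K$ be a real symmetric kernel with $|K|\le B$ and $\Pr(K(z,Z')\ne0)\le\rho$ for every $z$, where $Z'\sim P$. Let $p=\Pr(K(Z,Z')\ne0)$ for independent $Z,Z'\sim P$, and suppose $\ell,\ell_0\le1/\rho$. Let $U$ average $K$ over the pairs across two independent folds of size $\ell$. Let $\nu$ count the nonzero pairs across two independent folds of size $\ell_0$. Then, for $\nu_0\ge0$,*

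$$\operatorname{Var}(U)\le\frac{3B^2p}{\ell^2},\qquad p\Pr(\nu\le\nu_0)\le\frac{\max\{2\nu_0,12\}}{\ell_0^2}. \tag{13}$$

*Proof.* Put $K_1(z)=\mathbb E[K(z,Z')]$. Cauchy–Schwarz gives $\mathbb E[K_1^2]\le\rho\,\mathbb E[K^2]$. Pairs with no common episode are independent, so

$$\operatorname{Var}(U)=\frac{\operatorname{Var}(K)+2(\ell-1)\operatorname{Var}(K_1)}{\ell^2}\le\frac{3\,\mathbb E[K^2]}{\ell^2}\le\frac{3B^2p}{\ell^2}.$$

The same calculation for the kernel $\mathbf 1\{K\ne0\}$ gives $\operatorname{Var}(\nu)\le3\ell_0^2p=3\,\mathbb E[\nu]$. Apply Equation (12). □

*Proof of Theorem 1.* We have $N=2(\ell+\ell_0)\le80M^{2/3}/\delta$ and $\ell\le30M^{2/3}/\delta\le M$. Lemma 6 applies to $K_\beta$ with $B=3M/2$, $\rho=1/M$, and $\nu_0=0$.

*Step 1 (every environment).* Actions are uniform, so $\mathbb E[K_\beta]=\mathbb E[e_\beta]=\mu(P)-\beta\omega/2$. All three possible outputs are therefore unbiased, and the choice among them is independent of the suffix. Hence $\widehat G$ is unbiased. Multiplying the bounds in Equation (13) and summing over the two signs gives

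$$\mathcal V_P(\widehat G)\le\frac{\mathcal V_P(X)}{2\ell}+\frac{162M^2}{\ell^2\ell_0^2}.$$

Now $N/(2\ell)=1+\ell_0/\ell\le2$, $\ell_0/\ell\le\delta/2$, and $\ell_0^3\ge729M^2$. Thus

$$v_P(\widehat G)\le(1+\tfrac\delta2)\mathcal V_P(X)+\tfrac{648}{729}\cdot\tfrac\delta2\le\mathcal V_P(X)+\delta.$$

*Step 2 (tournament games).* Put $\xi=sW/2$. For the true sign, $e_\beta=\xi$ and $\xi(\sigma a)=-\xi(a)$. So $K_\beta=0$ almost surely, this sign is consistent, and its output is exact. For the wrong sign, the two residuals of a pair with $a'=\sigma a$ sum to $\pm2s(a)^2$, so $p\ge\omega/M$. By Equation (13), the wrong sign is consistent with probability at most

$$\frac{12M}{\omega\ell_0^2}\le\frac{12}{81}\cdot\frac{M^{-1/3}}{\omega}.$$

Only on that event is the raw average used, and its per-episode variance is at most $2$. This proves (ii).

*Step 3 (learners).* Fix $\beta$ and draw $W$ uniformly. Call a joint action $a$ *seen* if $a$ or $\sigma a$ occurs in training. Each $a$ is seen with probability at most $2m/M$. Given the training data, $\xi(a)$ is symmetric about zero for each unseen $a$. Since $\mu=\beta\omega/2$ does not depend on $W$, the conditional mean of $(X-\widehat H-\mu)^2$ at such an $a$ is at least $\xi(a)^2$. The average risk is therefore at least $(1-2m/M)v_0$. □

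**The cross-fitted form.** Let $\bar e_1,\bar e_2$ be the averages of $e_\beta$ on the two suffix folds, with episodes $Z_j$ and $Z'_k$. The critic (7) from fold 2 has $\mathbb E_a[s\widehat Q]=\beta\omega/2-\bar e_2$. The corrected average on fold 1 is therefore

$$\frac{\beta\omega}2+\bar e_1-\bar e_2+\frac M{\ell^2}\sum\nolimits_{j,k}\mathbf 1\{a_j=\sigma a'_k\}\,e_\beta(Z'_k).$$

Averaging it with the reciprocal expression gives $\beta\omega/2+U_\beta$.

In a tournament game with sign $\beta$, the function $\widehat\xi=s\widehat Q-\beta s^2/2$ is unbiased for $\xi$ at each $a$, with variance $(M-1)\xi(a)^2/\ell$. Its average over $a$ has mean zero and variance $v_0/\ell$. The risk of one correction is the expected variance of $\xi-\widehat\xi$ over $a$, which is $(M-2)v_0/\ell$.

*Proof of Proposition 2.* Let $\overline H_j=\mathbb E[H_j]$. Each $H_k(Z_k)$ has mean zero given the other episodes, so

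$$\mathbb E[\widehat G\mid Z_j]-\mu=w_j(X-\overline H_j-\mu)(Z_j).$$

These projections are orthogonal. Hence $\mathcal V_P(\widehat G)\ge\sum_jw_j^2\,\mathcal V_P(X-\overline H_j)$. Antisymmetry gives $\mathbb E[\xi]=0$ and $\mathbb E[\xi X]=\mathbb E[\xi^2]=v_0$, so

$$\mathcal V_P(X-\overline H_j)\ge2\,\mathbb E[\xi(X-\overline H_j)]-\mathbb E[\xi^2]=v_0-2\,\mathbb E[(\xi H_j)(Z_j)].$$

Average over uniform $W$. As in Step 3, actions unseen in the other episodes contribute zero to the last expectation. By Cauchy–Schwarz, seen actions contribute at most $(2Nv_0/M)^{1/2}(\Lambda v_0)^{1/2}$. Finally, $\sum_jw_j^2\ge1/N$. □

## B EXTRACTING A CORRECTION FROM AN ESTIMATOR

**Purpose and proof idea.** Unbiasedness forces the first-order part of an estimator to be a corrected gradient. Averaging the estimator over subsamples suppresses its higher-order parts. A continuation model then separates the correction into its terms.

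Write $\langle F,F'\rangle_P=\mathbb E_P[F^{\mathsf T}F']$ and let $\|\cdot\|_P$ be the associated norm. For a continuation model $q$, let $\mathbb E_q[F\mid x_t]$ average $F$ over completions of $x_t$ generated by $q$ and $\pi$. Define

$$\Gamma_t^qF(x_t)=\mathbb E_q[F\mid x_t]-\sum\nolimits_a\pi(a\mid h_{t-1})\,\mathbb E_q[F\mid h_{t-1},a]. \tag{14}$$

Then $\Gamma^qF=\sum_t\Gamma_t^qF$ belongs to $\mathcal H$. The terms of any correction are martingale differences, so they are orthogonal under every $P\in\mathcal P$.

**Lemma 7** (Geometry of corrections)**.**

*(i) The set $\mathcal P$ is convex. If $\mathbb E_P[F]=0$ for all $P\in\mathcal P$, then $F\in\mathcal H$.*

*(ii) For every $q$, every constant $c$, and every $H\in\mathcal H$, we have $\Gamma^q(c+H)=H$.*

*(iii) For each $P\in\mathcal P$ there is $H^\star_P\in\mathcal H$ such that $X-H_P^\star$ is orthogonal to $\mathcal H$ in $L^2(P)$, $|H_P^\star|\le2T$, and $\mathbb E_P|H_P^\star|^4\le81$.*

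*Proof.* (i) Work with one coordinate. A probability vector on $\mathcal Z$ lies in $\mathcal P$ exactly when $P(h,a)=P(h)\pi(a\mid h)$ for all $h,a$, that is, when it lies in $\mathcal H^\perp\subseteq\mathbb R^{\mathcal Z}$. This gives convexity. The uniform environment has full support, so adding a large multiple of it makes any vector in $\mathcal H^\perp$ positive. Hence $\mathcal P$ spans $\mathcal H^\perp$, and $F\in\mathcal H$.

(ii) Constants and terms $\phi_k$ with $k<t$ cancel in Equation (14). Terms with $k>t$ have conditional mean zero. The term $\phi_t$ is unchanged.

(iii) Take $H_P^\star=\Gamma^qX$, where $q$ consists of the feedback laws of $P$, chosen arbitrarily at null histories. Consider the Doob martingale of $X$ as $o_0,a_1,o_1,\dots$ are revealed. Then $H^\star_P$ is the sum of its $T$ action increments, each of norm at most $2$. The other increments are orthogonal to $\mathcal H$.

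Burkholder (1988) proved that Hilbert-space martingales $f,g$ whose increments, including the initial values, satisfy $|dg_k|\le|df_k|$ obey $\|g\|_4\le3\|f\|_4$. This gives the fourth-moment bound. □

From now on, assume that $\widehat G$ is deterministic and symmetric. Averaging over internal randomness and permutations preserves its mean and cannot increase its variance. For every $z\in\mathcal Z$, define

$$\psi_P(z)=N\big\{\mathbb E_P[\widehat G(z,Z_2,\dots,Z_N)]-\mu(P)\big\},\qquad H_P=X-\mu(P)-\psi_P. \tag{15}$$

**Lemma 8** (Extraction)**.** *Let $\widehat G$ be $C$-robust.*

*(i) For every $P\in\mathcal P$, we have $H_P\in\mathcal H$ and $\|\psi_P\|_P^2\le v_P(\widehat G)$.*

*(ii) Suppose $P,P'\in\mathcal P$ and $P'\ge\varepsilon P^q$ with $\varepsilon>0$. Given $m\ge2N$ iid episodes from $P'$, let $\widehat\psi(z)$ be the average of $N\widehat G(z,Z_I)$ over all index sets $I$ of size $N-1$. Then $\widehat H=\Gamma^q(X-\widehat\psi)$ satisfies*

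$$\mathbb E[\widehat H]=H_{P'},\qquad \mathbb E\|\widehat H-H_{P'}\|_P^2\le\frac{2CTN}{\varepsilon m}. \tag{16}$$

*Proof.* (i) For $P_1\in\mathcal P$, differentiate the unbiasedness identity along $(1-\lambda)P+\lambda P_1$ at $\lambda=0$. This gives $\mathbb E_{P_1}[\psi_P]=\mu(P_1)-\mu(P)$. So $H_P$ has mean zero in every environment, and Lemma 7(i) applies. The orthogonal projection of $\widehat G-\mu(P)$ onto sums of one-episode functions is $N^{-1}\sum_j\psi_P(Z_j)$, which gives the norm bound.

(ii) Put $\Delta=\widehat\psi-\psi_{P'}$. Its expectation is constant in $z$. Lemma 7(ii) gives $\widehat H-H_{P'}=-\Gamma^q\Delta$, and hence the first claim.

Write the Hoeffding decomposition under $P'$ as

$$\widehat G=\mu(P')+\sum\nolimits_{k=1}^N\sum\nolimits_{|I|=k}g_k(Z_I).$$

Each $g_k$ is symmetric and has mean zero in each argument. The weights $w_k=\binom Nk\mathbb E|g_k|^2$ sum to at most $C/N$.

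A fixed set of $k-1$ training indices lies in a uniform set of $N-1$ indices with probability $r_k=\binom{N-1}{k-1}/\binom m{k-1}\le(N/m)^{k-1}$. Let $\bar\Delta$ be the $P'$-average of $\Delta$ over $z$. On the support of $P'$,

$$\Delta(z)-\bar\Delta=N\sum\nolimits_{k\ge2}r_k\sum\nolimits_{I\subseteq[m],\,|I|=k-1}g_k(z,Z_I).$$

Orthogonality, together with $kx^{k-1}\le2x$ for $k\ge2$ and $0\le x\le1/2$, gives

$$\mathbb E\|\Delta-\bar\Delta\|_{P'}^2=N\sum\nolimits_{k\ge2}kr_kw_k\le\frac{2CN}m.$$

The prefix $x_t$ has the same law under $P$ and $P^{q,t}$. Under the latter law, $\Gamma_t^q\Delta$ is a Doob increment of $\Delta$. Therefore

$$\|\Gamma^q\Delta\|_P^2=\sum_t\|\Gamma_t^q\Delta\|_P^2\le\sum_t\|\Delta-\bar\Delta\|_{P^{q,t}}^2\le\frac T\varepsilon\|\Delta-\bar\Delta\|_{P'}^2.$$

Taking expectations proves Equation (16). □

*Proof of Theorem 3(b).* Apply Lemma 8 with $P'=P$, uniform $q$, and $\varepsilon=\eta$. The learner depends on neither $P$ nor $\eta$. Since $\mathbb E[\widehat H]=H_P$, its risk equals $\|\psi_P\|_P^2+\mathbb E\|\widehat H-H_P\|_P^2$. □

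## C CONVERSION WITHOUT NOISE

**Purpose and proof idea.** We place a prior on the environment and supply the missing noise from the posterior predictive model. The estimator's distribution barely changes, but its influence function becomes learnable. This forces the estimator to correlate with the residual left by the best learner, which bounds that residual by the estimator's variance.

All priors below are finitely supported. Episodes are iid given the random environment $P$.

**Lemma 9** (Reduction to priors)**.** *Given a prior and $m$ episodes, let $\overline P$ be the posterior mean of $P$. The learner $H^\star_{\overline P}$ minimizes the average risk. If this average is at most $\mathbb E[f(P)]$ for every prior on a class $\mathcal F$, then one $m$-episode learner with $|\widehat H|\le2T$ satisfies $\mathcal R_P(\widehat H)\le f(P)$ throughout $\mathcal F$.*

*Proof.* Convexity gives $\overline P\in\mathcal P$. The average risk of any learner is $\mathbb E\|X-\widehat H\|_{\overline P}^2-\mathbb E|\mu(P)|^2$, so Lemma 7(iii) gives the first claim.

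The deterministic learners bounded by $2T$ form a compact convex subset of a finite-dimensional space. Each $\mathcal R_P$ is convex and continuous on this set. For a continuous convex–concave function on a product of compact convex sets, minimum and maximum can be exchanged (Sion, 1958). Applied to learners and priors, this gives a learner that works on any prescribed finite subset of $\mathcal F$. Compactness gives one that works on all of $\mathcal F$. □

**Lemma 10** (Undetectable continuations)**.** *Fix a prior, an integer $J\ge1$, and $0<\varepsilon<1$. There are a deterministic $j\in[JN,2JN]$ and a continuation model $q$, computed from the first $j$ episodes $\mathcal D$, with the following property. Given $(P,\mathcal D)$, draw $Z_{1:N}$ iid from $P$ and $Z'_{1:N}$ iid from $P'=(1-\varepsilon)P+\varepsilon P^q$. With $P$ integrated out, the total variation distance $\tau$ between $(\mathcal D,Z_{1:N})$ and $(\mathcal D,Z'_{1:N})$ satisfies*

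$$\tau\le\min\big\{\varepsilon N,\ \sqrt{\varepsilon Nb/J}\big\}. \tag{17}$$

*Proof.* An episode from $P'$ is obtained from one drawn from $P$ as follows. With probability $\varepsilon$, choose a uniform time $t$, keep $x_t$, and regenerate the rest using $q$ and $\pi$. A union bound gives $\tau\le\varepsilon N$.

*Step 1 (a flat part of the learning curve).* For a fresh episode, define

$$E_j=\sum\nolimits_{t=1}^T\operatorname{Ent}(o_t\mid x_t,\ j\text{ other episodes}),$$

using conditional Shannon entropy in nats. This sequence is nonincreasing and lies in $[0,b]$. Some $j\in\{JN,(J+1)N,\dots,(2J-1)N\}$ therefore has $E_j-E_{j+N}\le b/J$. Let $q_t(\cdot\mid x_t)$ be the conditional law of the fresh feedback $o_t$ given $(\mathcal D,x_t)$, defined arbitrarily on null events.

*Step 2 (the chain rule).* Fix which episodes are altered and their switching times. Reveal first $\mathcal D$, the unaltered episodes, and the retained prefixes. These have the same joint law in the real and altered experiments. Then reveal the continuations, one episode and one variable at a time. Each action has conditional law $\pi$ in both experiments.

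Each feedback symbol has conditional law $q_t(\cdot\mid x_t)$ in the altered experiment. Its contribution to the relative entropy of the real experiment with respect to the altered one is

$$\operatorname{Ent}(o_t\mid\mathcal D,x_t)-\operatorname{Ent}(o_t\mid\text{variables revealed so far}),$$

computed in the real experiment. The revealed variables are determined by $\mathcal D$, $x_t$, and the other $N-1$ episodes. Conditioning on all of these can only increase the difference. The resulting differences are nonnegative for every $t$, so one altered episode contributes at most $E_j-E_{j+N-1}\le b/J$.

*Step 3 (averaging).* The expected number of altered episodes is $\varepsilon N$. By convexity, the relative entropy is at most $\varepsilon Nb/J$. Pinsker's inequality completes the proof. □

*Proof of Theorem 3(a).* Set

$$L=\min\{\sqrt{TbN},TN\},\quad \alpha=\Big(\frac{\delta}{87C}\Big)^5,\quad \varepsilon=\frac{\alpha T}L,\quad J=\lceil\alpha^{-3}L\rceil,\quad m=3JN.$$

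Then Equation (9) holds. Since $b\ge T$, we have $\varepsilon\le\alpha N^{-1/2}$. If $L=TN$, then $\varepsilon N=\alpha$. Otherwise $\varepsilon Nb/J\le\alpha^4$. In both cases Equation (17) gives $\tau\le\alpha$.

Fix a prior. Let $\mathcal D^+$ be all $m$ training episodes, let $\overline P=\mathbb E[P\mid\mathcal D^+]$, and put $\overline H=H^\star_{\overline P}$. Define

$$u=X-\overline H-\mu(P),\qquad V=\mathbb E\|u\|_P^2,\qquad v=\mathbb E[v_P(\widehat G)].$$

Thus $V$ is the average risk of $\overline H$. By Lemma 9, it suffices to prove $V\le v+\delta$. We have $\mathbb E_P[u]=0$. Conditioning on $\mathcal D^+$ and using Lemma 7(iii) gives $V\le1$ and $(\mathbb E\,\mathbb E_P|u|^4)^{1/4}\le2+3=5$.

*Step 1 (the influence function correlates with the residual).* Take $\mathcal D$, $q$, and $P'$ from Lemma 10. The last $JN$ training episodes are disjoint from $\mathcal D$. Convert them into episodes from $P'$ using independent randomness, and apply Lemma 8(ii) conditionally on $(P,\mathcal D)$. The resulting $\widehat H$ satisfies

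$$\mathbb E\|\widehat H-H_{P'}\|_P^2\le\frac{2CT}{\varepsilon J}\le\gamma^2,\qquad \gamma=\alpha\sqrt{2C}.$$

The correction $\overline H-\widehat H$ depends only on $\mathcal D^+$ and the independent randomness. Conditioning on these yields

$$\mathbb E\langle u,\overline H-\widehat H\rangle_P=\mathbb E\langle X-\overline H,\overline H-\widehat H\rangle_{\overline P}=0.$$

Up to a term constant in $z$, Equation (15) says that $\psi_{P'}=u+(\overline H-\widehat H)+(\widehat H-H_{P'})$. Cauchy–Schwarz therefore gives

$$\mathbb E\langle u,\psi_{P'}\rangle_P\ge V-\gamma. \tag{18}$$

*Step 2 (the estimator has the same correlation).* Given $(P,\mathcal D^+)$, draw a fresh batch $Z'_{1:N}$ from $P'$. Let $\iota_k$ indicate that episode $k$ was not altered. Let $\widetilde\mu$ be the raw average on $\mathcal D$, and define

$$F=\sqrt N\{\widehat G(Z'_{1:N})-\widetilde\mu\},\qquad \Xi=N^{-1/2}\sum\nolimits_{k=1}^N\iota_k\,u(Z'_k).$$

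The summands of $\Xi$ are conditionally iid with mean zero. Given $\iota_k=1$, episode $k$ has law $P$ and the others have law $P'$. Hence

$$\mathbb E[F^{\mathsf T}\Xi]=(1-\varepsilon)\,\mathbb E\langle u,\psi_{P'}\rangle_P\ge V-\gamma-\varepsilon. \tag{19}$$

Expanding the second and fourth moments of the sum gives $\mathbb E|\Xi|^2\le V$ and $\mathbb E|\Xi|^4\le3\cdot5^4<7^4$.

*Step 3 (return to real episodes).* Robustness applies to $P'$. Also $|\mu(P')-\mu(P)|\le2\varepsilon$ and $N\,\mathbb E|\widetilde\mu-\mu(P)|^2\le1/J$. Thus

$$\mathbb E|F|^2\le C+(2\varepsilon\sqrt N+1)^2\le10C.$$

On real episodes, the same statistic has second moment at most $v+1/J$. Since $F$ is a function of $(\mathcal D,Z'_{1:N})$ alone, Lemma 10 gives, for every $R>0$,

$$\mathbb E\big[|F|^2\mathbf 1\{|F|\le R\}\big]\le v+1/J+R^2\alpha.$$

On the complementary event, Hölder's and Markov's inequalities give

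$$\mathbb E\big[|F||\Xi|\mathbf 1\{|F|>R\}\big]\le(10C)^{1/2}\cdot7\cdot(10C/R^2)^{1/4}\le40CR^{-1/2}.$$

*Step 4 (conclusion).* Use $F^{\mathsf T}\Xi\le(|F|^2+|\Xi|^2)/2$ on $\{|F|\le R\}$. Combining Step 3 with Equation (19) and rearranging gives

$$V\le v+1/J+R^2\alpha+2\gamma+2\varepsilon+80CR^{-1/2}.$$

With $R=\alpha^{-2/5}$, the right side is at most $v+87C\alpha^{1/5}=v+\delta$. □

*Proof of Corollary 4.* The first inequality rearranges Equation (9). For the second, let $m=m_{\mathcal F}(v)$. Lemma 9 gives an $m$-episode learner with risk at most $v$ on $\mathcal F$ and $|\widehat H|\le2T$. Freeze it and average $X-\widehat H$ over $\lceil m/\delta\rceil$ fresh episodes. This uses at most $3m/\delta$ episodes and is unbiased. Its per-episode variance is at most $(1+\delta)\mathcal R_P(\widehat H)$. That quantity is at most $v+\delta$ on $\mathcal F$ and at most $2(2T+1)^2$ everywhere. □

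## D SHARPNESS IN FEEDBACK LENGTH AND NOISE

**Purpose and proof idea.** The team now plays $r$ tournaments at once and wins if it wins a majority. Each tournament pairs joint actions differently. A batch then contains $r$ times as many pairs to check, while a learner still sees only a fraction of order $m/M$ of each tournament. The gate tolerates the violations caused by noise.

*Proof of Theorem 5.* The upper bound follows from Theorem 3 with $T=1$. For $\eta>0$, take $m=\lceil2CN/(\eta\delta)\rceil$ in part (b).

For the lower bound, put $L=\min\{1/\eta,\sqrt{bN},N\}$. Let $c\in(0,1)$ be an absolute constant, fixed in Step 2. Choose $N_0\ge200$ and $\eta_0$ so that $L\ge2/c$. Let $M$ be the power of two in $(cNL/2,cNL]$, and let $r$ be the largest odd integer at most $\min\{b,M/N\}$. Since $r\ge\frac13\min\{b,M/N\}$,

$$\frac{M\eta}N\le c,\qquad \frac{M^2}{rN^3}\le3\max\Big\{\frac{M^2}{bN^3},\frac M{N^2}\Big\}\le3c,\qquad r\le cN. \tag{20}$$

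*Step 1 (the games).* Let $\log_2M$ agents choose uniform binary actions. Only the first agent's logit depends on the parameter, with score $s(a)\in\{-1,1\}$. Choose distinct nonzero binary vectors $d_1,\dots,d_r$ with first coordinate zero, and put $\sigma_ka=a\oplus d_k$. These maps are fixed-point-free involutions that preserve $s$. The feedback is $o\in\{-1,1\}^r$, with $Y=\operatorname{sign}(\sum_ko_k)$ and $X=sY$.

Draw $W_1,\dots,W_r$ independently and uniformly among sign functions satisfying $W_k(\sigma_ka)=-W_k(a)$. The environment returns $(W_k(a))_{k\le r}$ with probability $1-\eta$, and a uniform vector otherwise. This defines a prior on $\eta$-noisy environments. Averaged over the prior, the feedback is uniform at each $a$.

For uniform $o$, put $\lambda=\mathbb E|\sum_ko_k|/r$, and define $Y_{\rm lin}=\lambda\sum_ko_k$. The sum has second moment $r$ and fourth moment at most $3r^2$, so Hölder's inequality gives $1/3\le r\lambda^2\le1$. Hence $(Y-Y_{\rm lin})^2\le4r$. The quantity $w(P)=\mathbb E_P(Y-Y_{\rm lin})^2$ has prior mean $1-r\lambda^2\le2/3$.

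*Step 2 (the estimator).* Define

$$K(z,z')=\frac{M\lambda}2\,s(a)\sum\nolimits_{k=1}^r\mathbf 1\{a'=\sigma_ka\}\,(o_k+o'_k).$$

In every environment, $\mathbb E[K]=\mathbb E[sY_{\rm lin}]$. Use two prefix folds of size $\ell_0=\lfloor N/40\rfloor$ and two suffix folds of size $\ell=\lfloor N/2\rfloor-\ell_0$. Then $N/(2\ell)\le1.07$. At most one term of $K$ is nonzero, so Lemma 6 applies with $B=M/\sqrt r$ and $\rho=r/M\le1/N$.

Set $\nu_0=100\ell_0^2r\eta/M$. Admit when $\nu\le\nu_0$ and the average of $(Y-Y_{\rm lin})^2$ on the first prefix fold is at most $50$. On admission, output $U$ plus the suffix average of $s(Y-Y_{\rm lin})$. Otherwise output the raw suffix average. Both outputs are unbiased and independent of the decision.

Equations (13) and (20) give an absolute constant $c_1$ such that, in every environment,

$$N\Pr(\text{admit})\operatorname{Var}(U)\le\frac{3NM^2\max\{2\nu_0,12\}}{r\ell^2\ell_0^2}\le c_1\Big(\frac{M\eta}N+\frac{M^2}{rN^3}\Big)\le4c_1c.$$

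Fix $c$ small enough that $4c_1c\le0.004$ and $16r/\ell_0\le100$. Equation (12) then gives $\Pr(\text{admit})\,w(P)\le100$. Using $(x+y)^2\le2x^2+2y^2$,

$$v_P(\widehat G)\le2(0.004)+2(1.07)(100)+1.07<250.$$

Thus $\widehat G$ is $C$-robust.

*Step 3 (its variance under the prior).* A pair with $a'=\sigma_ka$ has $o_k+o'_k\ne0$ with probability at most $\eta$. So $\mathbb E[\nu]\le\nu_0/100$. By Markov's inequality, each admission condition fails with prior-averaged probability at most $0.01$. Using $(x+y)^2\le11x^2+1.1y^2$,

$$\mathbb E[v_P(\widehat G)]\le11(0.004)+1.1(1.07)(2/3)+1.07(0.02)<0.86.$$

*Step 4 (the risk of any learner).* Give an $m$-episode learner the noiseless values $W_k(a_j)$ at its training actions as well. For a fresh action $a$, let $I$ be the set of $k$ for which $a$ or $\sigma_ka$ occurred in training. This set depends only on the actions, and $\Pr(k\in I)\le2m/M$. Given the data, the coordinates $W_k(a)$ with $k\notin I$ are independent fair signs.

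Expand majority as $\sum_Af_A\prod_{k\in A}o_k$. Then $f_\varnothing=0$ and $\sum_Af_A^2=1$. Consequently

$$\mathbb E\big[\mathbb E[Y\mid\text{data},a]^2\big]=(1-\eta)^2\sum\nolimits_Af_A^2\Pr(A\subseteq I)\le\frac{2m}M.$$

The correction depends only on the data and $a$, so $\mathbb E(X-\widehat H)^2\ge1-2m/M$.

Under the prior, the noiseless outcomes at $a$ and $a'$ are centered. They are independent unless $a'\in\{a,\sigma_1a,\dots,\sigma_ra\}$. Hence $\mathbb E[\mu(P)^2]\le(r+1)/M\le2/N\le0.01$. For $m\le M/100$, it follows that

$$\mathbb E[\mathcal R_P(\widehat H)]\ge0.97>\mathbb E[v_P(\widehat G)]+\tfrac1{10}.$$

So Equation (10) fails in some $\eta$-noisy environment. Therefore $m^\star(N,b,\eta)>M/100\ge cNL/200$. □
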